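# What sparse fixed effects identify under contemporaneous exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed effects cannot be safely differenced out when regressors are only contemporaneously exogenous. Pua (2015) proposed assuming instead that few units have a nonzero effect. I determine what this assumption delivers when at most a fraction $\pi$ of the effects are nonzero and their sizes are unrestricted. For the linear model under orthogonality conditions, I characterize the sharp identified set for every distribution with finite variances and every number of periods $T$. For Gaussian data, sparsity enters only through $K(\pi)$, the share of the variance of a normal variable contributed by its most extreme fraction $\pi$. The same number governs long panels in smooth linear and nonlinear moment models with a scalar effect. If the observed process is stationary, geometrically mixing and fitted by the pooled model, then under moment and rank conditions the identified set is asymptotically $K(\pi)/T$ times an explicit ellipsoid. Finally, consider the linear model with bounded regressor fluctuations and sub-Gaussian time averages, in which at most $s$ of $n$ units have a nonzero effect or regressor mean. The minimax rate is $(nT)^{-1/2}+(s/n)\min\{L/T,\sqrt{L/T}\}$, where $L=\log(en/s)$. A weighted panel lasso attains it without knowledge of $s$.

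**Keywords:** Incidental parameters, Partial identification, Lasso, Dynamic panel data

**JEL Classification:** C13, C23, C55

## 1 Introduction

A researcher with panel data usually either pools the observations or gives every unit its own intercept. Pooling requires only that the current error be unrelated to the current regressors, but it rules out individual effects that are related to those regressors. Differencing allows such effects, but it needs the error to be unrelated to the regressors of other periods too. This generally fails when feedback and serial correlation are both present. The methods for feedback surveyed by Bonhomme (2026) rest on sequential exogeneity. Mikusheva, Sølvsten, and Jing (2026) show that when exogeneity is only contemporaneous, fixed effects leave no variation for internal instruments to use.

Pua (2015), building on Fan, Tang, and Shi (2012), proposed a third route, which is to assume that most effects are zero. His two-step panel lasso is asymptotically normal for fixed $T$ under contemporaneous exogeneity. It needs a bounded number of large effects, few small ones, and a gap between the two kinds. He left open whether more periods relax these conditions, what happens when $n$ and $T$ are comparable, and what can be done in nonlinear models. Kock and Tang (2019) give other sufficient conditions, for weakly sparse effects and predetermined regressors. I know of no description of the identified set under Pua's combination of assumptions, and of no matching lower bounds.

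This paper supplies both. Let $\pi$ bound the fraction of nonzero effects, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define

$$K(\pi)=\pi+2c_\pi\phi(c_\pi),\qquad c_\pi=\Phi^{-1}(1-\pi/2).$$

First, I find the sharp identified set in the linear model under orthogonality conditions, for any $T$ and any distribution with finite variances. For Gaussian data it has a closed form in which $\pi$ appears only through $K(\pi)$.

The second result is the main one: the factor $K(\pi)$ depends on neither normality nor linearity. Take a smooth model with a scalar effect and finitely many moment conditions, which hold in each period given the effect. Suppose that the observed process is stationary and geometrically mixing and that the pooled model fits it. Under moment and rank conditions, the centered identified set multiplied by $T$ converges to $K(\pi)\mathcal E$, for an explicit ellipsoid $\mathcal E$. At such a process, no $\pi>0$ and no $T$ give point identification. Sparsity is also worth less than one might expect. Knowing that half of the effects are zero shrinks the limit by 7 percent, and knowing that 90 percent are zero shrinks it by 56 percent.

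Third, I find the minimax rate in the linear model with bounded regressor fluctuations, sub-Gaussian time averages, and at most $s$ units with a nonzero effect or regressor mean. The rate $(nT)^{-1/2}$ is attainable if and only if

$$s=O\left(\max\left\{\sqrt{\frac{n}{\log(en)}},\ \frac{\sqrt{nT}}{\log(e+n/T)}\right\}\right).$$

In this class, additional periods do not raise the order of the tolerable $s$ until $T$ exceeds $\log n$. Sparsity becomes unnecessary for this rate once $T$ is of order $n$.

The closest identification result is that of Lee (2026). He bounds the mean of random coefficients by using the orthogonality of the error to the unit's own regression function, which gives a quadratic Lagrangian. I use the same device in Section 2, and the case $\pi=1$ of Theorem 1 and Corollary 1 are variants of his argument. Characterizations of identified sets by duality or random sets appear in Schennach (2014), Chesher, Rosen, and Zhang (2026), and Khan and Tamer (2026). Horowitz and Manski (1995) study bounds given a known fraction of bad observations. The choice of a least favorable effect in Section 3 resembles the information design problem of Rayo and Segal (2010).

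Two other literatures reach more favorable conclusions under stronger assumptions. Hahn and Newey (2004), Hahn and Kuersteiner (2011), and Dhaene and Jochmans (2015) remove the bias of order $1/T$ by assuming independence or uniform mixing within every unit. Section 3 shows how much of that term is unidentified without such an assumption. Kotekal and Gao (2024) and Diakonikolas et al. (2026) estimate a location consistently despite a constant fraction of shifted means, but they use a known form for the noise distribution.

I treat fixed $T$ in Section 2 and long panels in Section 3. Section 4 concerns estimation. Concluding remarks and an appendix with the proofs follow.

## 2 Sharp bounds for the linear model

### 2.1 Setup and notation

For a randomly drawn unit, let

$$y_t=\mu_t+\alpha+x_t'\beta+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

with $\beta\in\mathbb R^d$. Let $z_t$ be an observed vector of instruments, the leading case being $z_t=x_t$. All variables, including $\alpha$, have finite second moments. The intercepts $\mu_t$ are unrestricted, so I take $y_t$, $x_t$ and $z_t$ to have mean zero. A bar denotes a time average, $|\cdot|$ the Euclidean norm, $\|\cdot\|_p$ the $L_p$ norm, and $N$ a standard normal variable.

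I impose A1 and one of three versions of A2, each for all $t$.

**A1 (Sparsity)** $\Pr(\alpha\neq0)\le\pi$, where $0<\pi\le1$.

**A2-1 (Orthogonality)** $\mathbb E\varepsilon_t=0$, $\mathbb E(z_t\varepsilon_t)=0$ and $\mathbb E(\alpha\varepsilon_t)=0$.

**A2-2 (Orthogonality given the effect)** $\mathbb E(\varepsilon_t\mid\alpha)=0$ and $\mathbb E(z_t\varepsilon_t\mid\alpha)=0$.

**A2-3 (Mean independence)** $\mathbb E(\varepsilon_t\mid z_t,\alpha)=0$.

Pua treats the effects as constants and imposes contemporaneous exogeneity on each unit. For a randomly drawn unit this is A2-3 with $z_t=x_t$. If $x_t$ has finite support and $z_t$ consists of indicators of its values, A2-2 is the same as that assumption. The value $\pi=1$ means unrestricted fixed effects.

Let $B_j(\pi)$ be the set of slopes $b$ for which some intercepts and some $\alpha$, defined on an extension of the probability space, satisfy (1), A1 and A2-$j$. Then $B_3(\pi)\subseteq B_2(\pi)\subseteq B_1(\pi)$. Write $u_t=u_t(b)=y_t-x_t'b$, so that $\varepsilon_t=u_t-(\alpha-\mathbb E\alpha)$. Finally, let

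$$\Lambda_\pi(V)=\max_{\Pr(F)\le\pi}\mathbb E(V^21_F)=\min_{\tau\ge0}\{\tau\pi+\mathbb E(V^2-\tau)_+\},$$

where the event $F$ may be randomized. The second expression is the expected shortfall formula of Rockafellar and Uryasev (2000). Note that $K(\pi)=\Lambda_\pi(N)$.

### 2.2 Identification with fixed $T$

**Theorem 1 (Sharp identified set).** *A slope $b$ belongs to $B_1(\pi)$ if and only if there is $\nu\in\mathbb R$ such that*

$$\sum_{t=1}^Tc_t'\mathbb E(z_tu_t)+k_0\nu-\nu^2\le\frac14\Lambda_\pi\Big(k_0+\sum_{t=1}^T(c_t'z_t+k_tu_t)\Big)\tag{2}$$

*for all vectors $c_1,\dots,c_T$ and all scalars $k_0,\dots,k_T$ with $k_1+\dots+k_T=1$.*

For given $(b,\nu)$, checking (2) is a finite-dimensional convex problem. The set is bounded even without sparsity, provided that the within estimator is well defined.

**Corollary 1 (Inconsistency of the within estimator).** *Let $z_t=x_t$. Suppose that $W=\mathbb E[T^{-1}\sum_t(x_t-\bar x)(x_t-\bar x)']$ is nonsingular, and let $\beta_W$ be the population within coefficient. Every $b\in B_1(1)$ satisfies*

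$$(b-\beta_W)'W(b-\beta_W)\le\tfrac14\operatorname{Var}(\bar y-\bar x'\beta_W).$$

To see this, let $\delta=\beta_W-b$. By A2-1, $W\delta=-\mathbb E(\bar x\bar\varepsilon)$. Since $\bar u(\beta_W)=\alpha-\mathbb E\alpha+\bar\varepsilon-\bar x'\delta$, we get $\delta'W\delta=\mathbb E[\bar u(\beta_W)\bar\varepsilon-\bar\varepsilon^2]\le\mathbb E[\bar u(\beta_W)^2]/4$.

The factor $K(\pi)$ comes from the following inequality.

**Lemma 1 (Correlation with a sparse variable).** *Let $V\sim N(0,\sigma^2)$, and let $A$ be square integrable with $\Pr(A=a)\ge1-\pi$ for some constant $a$. Then $[\mathbb E(AV)]^2\le K(\pi)\sigma^2\mathbb EA^2$.*

Let $\Sigma(b)$ be the covariance matrix of $\zeta=(z_1',\dots,z_T',u_1,\dots,u_T)'$, and define the conformable vector

$$\gamma(b,v)=(\mathbb E(z_1u_1)',\dots,\mathbb E(z_Tu_T)',v,\dots,v)'.$$

Assumption A2-1 says exactly that $\operatorname{Cov}(\zeta,\alpha)=\gamma(b,v)$ with $v=\operatorname{Var}(\alpha)$.

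**Theorem 2 (Closed form).** *If the observed variables are jointly Gaussian, then for every $T$ and $\pi$,*

$$B_1(\pi)=\{b:\ \gamma(b,v)\gamma(b,v)'\preceq K(\pi)\,v\,\Sigma(b)\text{ for some }v\ge0\}.\tag{3}$$

*Moreover, $B_1(1)=B_2(1)=B_3(1)$.*

The matrix inequality means that $\gamma$ lies in the range of $\Sigma$ and $\gamma'\Sigma^+\gamma\le K(\pi)v$, where $\Sigma^+$ is the Moore–Penrose inverse.

### 2.3 The dynamic model

**Corollary 2 (Autoregression).** *Let $T\ge2$ and $z_t=x_t=y_{t-1}$. Let $(y_0,\dots,y_T)$ be stationary and Gaussian, with nonsingular correlation matrix $R$ and first autocorrelation $\rho$. Put $\omega=1/(\iota'R^{-1}\iota)$, where $\iota$ is a vector of ones. Then*

$$B_1(\pi)=\left[\frac{\rho-K(\pi)\omega}{1-K(\pi)\omega},\ \rho\right].$$

The upper endpoint is the pooled OLS coefficient. For AR(1) data with $T=2$ and $\pi=1$, the lower endpoint is $(\rho-1)/2$, the limit of the within estimator (Nickell, 1981). In that case the familiar bracket between the two estimators (Bond, 2002) is the sharp identified set. Table 1 shows how sparsity narrows it.

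**Table 1: Lower endpoint of $B_1(\pi)$ for Gaussian AR(1) data with $\rho=0.8$**

| $\pi$ | 0.01 | 0.05 | 0.10 | 0.50 | 1 |
|---|---|---|---|---|---|
| $K(\pi)$ | 0.084 | 0.279 | 0.439 | 0.929 | 1 |
| $T=2$ | 0.785 | 0.741 | 0.688 | 0.167 | −0.100 |
| $T=10$ | 0.792 | 0.770 | 0.747 | 0.643 | 0.620 |

## 3 Long panels and nonlinear models

### 3.1 Setup and notation

I now drop normality and linearity, and require the moment conditions to hold given the effect. Let $w_t$ be the data for period $t$ and $g$ a known vector function. The model is

$$\mathbb E[g(w_t;\theta,\alpha)\mid\alpha]=0\quad(t=1,\dots,T),\qquad \Pr(\alpha=\mu)\ge1-\pi\ \text{ for some }\mu.\tag{4}$$

Here $\alpha$ is scalar and $(\theta,\alpha)$ lies in a compact box in $\mathbb R^{d+1}$. Let $\Theta_T(\pi)$ be the set of $\theta$ for which some $\alpha$, on an extension of the probability space, satisfies (4).

The *linear model* is the case $g=(1,z_t')'(y_t-a-x_t'\theta)$ with centered variables. In that case I do not restrict $(\theta,\alpha)$ to a box, so $\Theta_T(\pi)=B_2(\pi)$.

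The next assumptions describe the observed process at which the identified set is computed. They are not imposed on the distribution of the data given $\alpha$.

**A3 (Dependence and smoothness)** The process $(w_t)$ is strictly stationary and strongly mixing at a geometric rate. The function $g$ is three times continuously differentiable in $(\theta,a)$. On the box, $g$ and these derivatives are bounded by a function of $w_t$ with finite moments of all orders. In the linear model, this last condition is replaced by finite moments of all orders for $(y_t,x_t,z_t)$.

**A4 (The pooled model fits)** The function $G(\theta,a)=\mathbb Eg(w_t;\theta,a)$ has a unique zero, at an interior point that I normalize to $(\theta_0,0)$. The Jacobian $(G_\theta,G_a)$ has rank $d+1$ there.

Derivatives of $G$ written without arguments are evaluated at $(\theta_0,0)$. Let $\xi_t$ stack $g(w_t;\theta_0,0)$ and $\partial_ag(w_t;\theta_0,0)-G_a$, and let $\Omega=\sum_{j\in\mathbb Z}\mathbb E(\xi_0\xi_j')$. In the linear model, write $e_t=y_t-x_t'\theta_0$.

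**A5 (Rank)** One of the following holds.

(a) The spectral density of $\xi_t$ is positive definite at every frequency.

(b) The model is linear, and $(e_t,z_te_t,z_t)$ has such a spectral density.

(c) The model is linear, $z_t=x_t$, the first regressor is $y_{t-1}$, and $(z_te_t,z_t)$ has such a spectral density.

Case (a) covers index models $g=z_t\{y_t-F(x_t'\theta+a)\}$, including logit and probit moments. With independent periods, it holds if $\mathbb E(y_t\mid x_t,z_t)=F(x_t'\theta_0)$, the conditional variance is positive, and no nontrivial linear combination of $z_tF'(x_t'\theta_0)$ is constant.

### 3.2 The limit of the identified set

Define

$$\gamma(h,\nu,v)=\begin{pmatrix}vG_a\\ G_\theta h+G_a\nu+\tfrac12vG_{aa}\end{pmatrix},\qquad \mathcal C=\{(h,\nu,v):v\ge0,\ \gamma\gamma'\preceq v\Omega\}.$$

Let $\mathcal E\subset\mathbb R^d$ be the projection of $\mathcal C$ on the coordinate $h$. It does not depend on $\pi$.

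**Theorem 3 (Exact value of sparsity in long panels).** *Under A3, A4 and A5, $\mathcal E$ is a compact ellipsoid that has nonempty interior and contains the origin. For each fixed $\pi\in(0,1]$, as $T\to\infty$,*

$$T\{\Theta_T(\pi)-\theta_0\}\longrightarrow K(\pi)\,\mathcal E\quad\text{in Hausdorff distance.}$$

For example, take a linear model with scalar $z_t=x_t$, independent periods, and $e_t$ independent of $x_t$. Then $\mathcal E=[-\sigma_e/(2\sigma_x),\ \sigma_e/(2\sigma_x)]$. For an AR(1) with coefficient $\rho$ and independent innovations, $\mathcal E=[-(1+\rho),0]$. Its left endpoint is the leading term of the Nickell bias.

The theorem has two consequences at processes satisfying A3–A5. First, $\Theta_T(\pi)$ decreases in $T$ and is not a singleton for large $T$, so it is never a singleton. Second, a confidence set that is valid for all structures obeying (4) must contain each point of $\Theta_T(\pi)$ with at least the nominal probability. If $n/T\to c>0$, this set is asymptotically $\sqrt c\,K(\pi)\mathcal E$ in units of $(nT)^{-1/2}$. No bias correction can remove it.

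The harder half of the proof constructs an effect for each point of the limit. The effect is approximately a coarse, randomized function of one time average, and it is constant when that average is near zero. An approximate construction is not enough, because (4) must hold exactly and the number of equations grows with $T$. Lemma 2 in the appendix corrects all the equations at once by a uniformly small change in the conditional probabilities of the effect.

In the resulting structures, the law of the data given $\alpha$ has a density with respect to the observed law that is bounded uniformly in $T$. They therefore inherit, up to constants, every moment or tail bound on time averages.

## 4 Panel lasso for the linear model

### 4.1 Setup and notation

I now return to Pua's sampling scheme, with independent units and nonrandom effects:

$$y_{it}=\alpha_i+x_{it}'\beta+\varepsilon_{it},\qquad i=1,\dots,n;\ t=1,\dots,T.$$

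Let $m_i=\mathbb E\bar x_i$ and $\widehat W=(nT)^{-1}\sum_{i,t}(x_{it}-\bar x_i)(x_{it}-\bar x_i)'$. Fix $d$ and a constant $M$. For $T\ge2$ and $1\le s\le n$, let $\mathcal P(n,T,s)$ consist of the structures satisfying the following.

**A6 (Exogeneity and sparsity)** $\mathbb E(\varepsilon_{it}\mid x_{it})=0$ for all $i,t$. There is a set $\mathcal S$ of at most $s$ units such that $\alpha_i=0$ and $m_i=0$ for $i\notin\mathcal S$.

**A7 (Behavior of averages)** For all $i,t$, we have $|x_{it}-m_i|\le M$ and

$$\mathbb E\exp\{T(|\bar x_i-m_i|^2+\bar\varepsilon_i^2)/M^2\}\le2,\qquad \mathbb E\Big|T^{-1/2}\sum_t(x_{it}-m_i)\varepsilon_{it}\Big|^2\le M^2.$$

**A8 (Within variation)** $\mathbb E\widehat W\succeq I/M$.

On $\mathcal S$, both $\alpha_i$ and $m_i$ are arbitrary. The restriction on $m_i$ outside $\mathcal S$ is substantive. It holds in dynamic models whose regressor means are proportional to $\alpha_i$. A common intercept and regressor mean can be removed by differencing disjoint pairs of units, in which case the assumptions refer to the differenced data.

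For $0<\pi\le1$, put

$$L=\log(e/\pi),\qquad \ell(\pi)=\min\{L/T,\sqrt{L/T}\},\qquad r(\pi)=\pi\ell(\pi).$$

The function $\ell$ is decreasing and at least $1/T$, and $r$ is increasing.

### 4.2 Estimation and inference

Let $\widehat\beta(\pi)$ be the slope in a solution of the convex problem

$$\min_{a_1,\dots,a_n,b}\ \frac1{nT}\sum_{i,t}(y_{it}-a_i-x_{it}'b)^2+\frac{2\lambda}{n}\sum_i\frac{|a_i|}{|\bar x_i|},\qquad\lambda=C_1\ell(\pi),\tag{5}$$

with $a_i=0$ when $\bar x_i=0$. This is Pua's panel lasso with a different penalty level, weights $1/|\bar x_i|$, and no second step. Penalizing intercepts is known to give Huber's loss (She and Owen, 2011), and the weights are of the bounded-influence type of Krasker and Welsch (1982). They cap the product of a unit's mean regressor and mean residual, which is of order $1/T$ outside $\mathcal S$.

Let $\beta^*$ be the oracle least squares estimator, which includes dummies for the units in $\mathcal S$ only.

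**Theorem 4 (Rate of the weighted panel lasso).** *There are constants $C_1,C_2,C$, depending only on $d$ and $M$, such that the following holds throughout $\mathcal P(n,T,s)$. For any $\pi\in[s/n,1]$, with probability at least $1-C/n$,*

$$|\widehat\beta(\pi)-\beta^*|\le C_2\,r(\pi).$$

*For any $\tau>0$, with probability at least $1-C/n-\tau^{-2}$,*

$$|\widehat\beta(\pi)-\beta|\le C\{r(\pi)+\tau(nT)^{-1/2}\}.$$

If $n\to\infty$ and $\sqrt{nT}\,r(\pi)\to0$, the estimator therefore inherits any limit distribution of $\sqrt{nT}(\beta^*-\beta)$. No gap between small and large effects is needed.

**Theorem 5 (Lower bound).** *Let $M$ exceed a constant depending only on $d$. There is an absolute constant $c>0$ such that, for all $n$, all $T\ge2$, all $1\le s\le n$ and every estimator $\widetilde\beta$,*

$$\sup_{\mathcal P(n,T,s)}\Pr\Big(|\widetilde\beta-\beta|\ge c\{(nT)^{-1/2}+r(s/n)\}\Big)\ge\frac13.$$

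The minimax rate is thus $(nT)^{-1/2}+r(s/n)$. With $L=\log(en/s)$,

$$\sqrt{nT}\,r(s/n)=\min\{sL/\sqrt{nT},\ s\sqrt{L/n}\}.$$

The first term is bounded exactly when $s=O(\sqrt{nT}/\log(e+n/T))$, and the second exactly when $s=O(\sqrt{n/\log(en)})$. This is the threshold stated in the introduction.

For fixed $T$, bounded regressors and Gaussian errors, Pua allows $o(\sqrt{n/\log n})$ small effects and $O(1)$ large ones. Over $\mathcal P(n,T,s)$, the first order cannot be improved, and it can be granted to effects of every size.

### 4.3 Choice of regularization parameter

The sparsity level can be chosen by the method of Lepski (1990), given the bound $M$.

1. Compute $\widehat\beta_j=\widehat\beta(2^{-j})$ for $j=0,\dots,\lfloor\log_2n\rfloor$.
2. Find the largest $j$ such that $|\widehat\beta_j-\widehat\beta_k|\le2C_2r(2^{-k})$ for all $k\le j$.
3. Report that $\widehat\beta_j$.

**Corollary 3 (Unknown sparsity).** *Throughout $\mathcal P(n,T,s)$, the reported estimator is within $6C_2r(s/n)$ of $\beta^*$ with probability at least $1-C/n$. It therefore attains the minimax rate for every $s$.*

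## 5 Concluding remarks

In the settings studied here, sparsity reduces the incidental parameter problem by a factor that can be computed. The factor is $K(\pi)$ for Gaussian linear panels of any length under orthogonality, and for long linear or nonlinear panels under A3–A5. In the linear class of Section 4, a weighted lasso attains the best rate for every $n$, $T\ge2$ and $s$.

Several questions remain. With fixed $T$, Theorems 1 and 2 give only outer bounds under mean independence, except for Gaussian data with $\pi=1$. Theorem 3 uses finitely many moments, so in the linear model it is sharp under mean independence for discrete regressors with saturated instruments, and is otherwise an outer bound. It also concerns processes that the pooled model fits, and scalar effects. Limits at other processes, and models with sparse slope heterogeneity, are not covered.

## A Proofs of the main results

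The constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 1

Write $V=k_0+\sum_t(c_t'z_t+k_tu_t)$. If $\alpha$ satisfies A1 and A2-1 and $\nu=\mathbb E\alpha$, the left side of (2) equals $\mathbb E(\alpha V-\alpha^2)$. Since $\alpha V-\alpha^2\le V^21\{\alpha\ne0\}/4$, (2) follows.

Conversely, suppose that (2) holds for some $\nu$. Let $\mathcal M$ be the set of vectors

$$\big(\mathbb E\alpha,\ (\mathbb E\alpha z_t)_t,\ (\mathbb E\alpha u_t)_t,\ r\big),$$

where $\alpha$ satisfies A1 and $r\ge\mathbb E\alpha^2$. Mixing joint laws of $\alpha$ and the data shows that $\mathcal M$ is convex.

The set $\mathcal M$ is also closed. Along a convergent sequence the second moments of $\alpha$ are bounded, so a subsequence of the joint laws converges weakly. The portmanteau theorem preserves A1, and Fatou's lemma preserves $r\ge\mathbb E\alpha^2$. The other coordinates converge by uniform integrability, which follows from the Cauchy–Schwarz inequality.

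I claim that $\mathcal M$ meets the line

$$\mathcal L=\big\{\big(\nu,\ (\mathbb Ez_tu_t)_t,\ (r-\nu^2)_t,\ r\big):r\in\mathbb R\big\}.$$

Suppose not. On $\mathcal M$ the coordinates $\mathbb E\alpha u_t$ are $O(\sqrt r)$, while on $\mathcal L$ they are linear in $r$. Any sequence in $\mathcal M$ that approaches $\mathcal L$ is therefore bounded, and so the two closed sets are a positive distance apart. By strong separation, there are $(k_0,c_t,k_t)$ and a scalar $\lambda$ with

$$\sup_{\mathcal M}\{\mathbb E(\alpha V)-\lambda r\}<\inf_r\Big\{k_0\nu+\sum_tc_t'\mathbb E(z_tu_t)+(r-\nu^2)\sum_{t\ge1}k_t-\lambda r\Big\}.$$

Both sides must be finite, which forces $\sum_{t\ge1}k_t=\lambda\ge0$.

If $\lambda>0$, rescale so that $\lambda=1$. The left side is then $\Lambda_\pi(V)/4$, attained at $\alpha=V1_F/2$ for an optimal event $F$. This contradicts (2).

If $\lambda=0$, finiteness of the left side forces $V=0$ almost surely, and so $k_0\nu+\sum_tc_t'\mathbb E(z_tu_t)>0$. Multiply all coefficients by a large number and then add one to $k_1$. The right side of (2) equals $\Lambda_\pi(u_1)/4$ while the left side diverges, again a contradiction.

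Take a point of $\mathcal M\cap\mathcal L$ and the corresponding $\alpha$. If $\mathbb E\alpha^2<r$, add a multiple of an independent random sign to $\alpha$ on the event $\{\alpha\ne0\}$. If that event is null, use an independent event of probability $\pi$ instead. This raises $\mathbb E\alpha^2$ to $r$ and preserves A1 and the other coordinates. Now $\mathbb E(\alpha z_t)=\mathbb E(z_tu_t)$ and $\mathbb E(\alpha u_t)=\operatorname{Var}(\alpha)$, which is A2-1. ∎

### A.2 Proofs of Lemma 1, Theorem 2 and Corollary 2

*Lemma 1.* We may take $\sigma=1$ and $\pi<1$. Let $F=\{A=a\}$ and $m=\mathbb E(V\mid F)$. Then

$$\mathbb E[\mathbb E(V\mid A)^2]=1-\mathbb E[\{V-\mathbb E(V\mid A)\}^2]\le1-\mathbb E[(V-m)^21_F].$$

The variable $(V-m)^2$ is stochastically at least as large as $V^2$. Hence the last expectation is at least the integral of the quantile function of $V^2$ over $[0,1-\pi]$, which is $1-K(\pi)$. Now apply the Cauchy–Schwarz inequality to $\mathbb E[A\,\mathbb E(V\mid A)]$. ∎

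*Theorem 2.* For necessity, apply Lemma 1 with $A=\alpha-\mathbb E\alpha$ and $V=\lambda'\zeta$, for every vector $\lambda$.

For sufficiency, let $(b,v)$ satisfy (3). If $v=0$, then $\gamma=0$ and $\alpha=0$ works. Otherwise let $V=\gamma'\Sigma^+\zeta$. Its variance is $\sigma^2=\gamma'\Sigma^+\gamma\in(0,K(\pi)v]$, and $\mathbb E(\zeta\mid V)=\gamma V/\sigma^2$. The variable

$$\alpha=V\,1\{|V|>c_\pi\sigma\}/K(\pi)$$

satisfies A1, $\mathbb E\alpha=0$, $\mathbb E(\alpha\zeta)=\gamma$ and $\mathbb E\alpha^2=\sigma^2/K(\pi)\le v$. Raising its variance to $v$ as in A.1 gives A2-1.

If $\pi=1$, take instead $\alpha=V+\sqrt{v-\sigma^2}\,N$, with $N$ independent of the data. All variables are then jointly Gaussian, so A2-1 implies A2-3. ∎

*Corollary 2.* Scale the variances to one. The vector $\zeta$ is a one-to-one linear function of $(y_0,\dots,y_T)$. So (3) holds if and only if there is $c=(c_0,\dots,c_T)'$ with $c'R^{-1}c\le K(\pi)v$ and

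$$c_{t-1}=\rho-b,\qquad c_t-bc_{t-1}=v,\qquad t=1,\dots,T.$$

For $T\ge2$ these equations give $c=(\rho-b)\iota$ and $v=(1-b)(\rho-b)$. The condition becomes $(\rho-b)^2\le K(\pi)\omega(1-b)(\rho-b)$. Now $\omega<1$, since it is the smallest variance of a linear combination of the $y_t$ with weights summing to one. As $\rho<1$, no $b>\rho$ is a solution, and the solutions with $b\le\rho$ form the stated interval. ∎

### A.3 An exact matching lemma

I first record standard consequences of A3. Consider a joint cumulant of centered functions of $w_{t_1},\dots,w_{t_k}$ that have all moments. By the covariance inequality of Davydov (1968), each joint moment factors across the largest gap between the ordered dates, with an error geometrically small in that gap. A cumulant of two independent groups vanishes. Hence cumulants of each order are absolutely summable when one date is held fixed. For such a function $f$, this gives

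$$\Big\|\sum_t\lambda_tf(w_t)\Big\|_p\le C_p\Big(\sum_t\lambda_t^2\Big)^{1/2}\quad\text{for every }p<\infty,\tag{6}$$

where $C_p$ depends on $f$ only through its moments. It also shows that $T^{-1/2}\sum_{t\le T}f(w_t)$ converges to a normal law, with all moments. For $p=2$, Davydov's inequality gives the constant $C\|f(w_t)\|_4$ in (6).

**Lemma 2 (Exact matching).** *Let $(w_t)$ be stationary and geometrically strongly mixing. Let $\xi_t=\xi(w_t)$ be centered, with all moments, an everywhere positive definite spectral density, and long-run covariance $\Omega$. Let $N_T=T^{-1/2}\sum_{t\le T}k'\xi_t$, where $k'\Omega k=1$, and let $f$ be a step function with finitely many steps. Let $\xi_{Tt}=\xi_T(w_t)$ be centered with $\|\xi_{Tt}-\xi_t\|_4\to0$, and let $\sqrt T\tau_T\to\mathbb E[Nf(N)]\,\Omega k$. Then for large $T$ there are functions $q_T$ of $(w_1,\dots,w_T)$ such that*

$$\mathbb Eq_T=\mathbb Ef(N),\qquad\mathbb E(q_T\xi_{Tt})=\tau_T\quad(t\le T),\qquad\|q_T-f(N_T)\|_\infty\to0.$$

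*Proof.* For $\lambda=(\lambda_1',\dots,\lambda_T')'$, let $V=\sum_t\lambda_t'\xi_t$ and $\widetilde V=\sum_t\lambda_t'\xi_{Tt}$. All remainders below are uniform in $\lambda$. By (6), $\|V\|_4\le C|\lambda|$ and $\|\widetilde V-V\|_2=o(|\lambda|)$.

The first step is to show that

$$\mathbb E[f(N_T)V]=\mathbb E[Nf(N)]\,\mathbb E(N_TV)+o(|\lambda|).\tag{7}$$

For a monomial, the moment–cumulant formula gives

$$\mathbb E(N_T^jV)=\sum_{l=1}^j\binom jl\operatorname{cum}(V,\underbrace{N_T,\dots,N_T}_{l})\,\mathbb EN_T^{j-l}.$$

For $l\ge2$, the cumulant is at most $CT^{-l/2}\sum_t|\lambda_t|\le CT^{-1/2}|\lambda|$ in absolute value. For $l=1$, we have $j\mathbb EN_T^{j-1}\to j\mathbb EN^{j-1}=\mathbb EN^{j+1}$. So (7) holds for polynomials.

Polynomials are dense in $L_2$ of the normal law. For each polynomial $P$, weak convergence and bounded moments give $\|(f-P)(N_T)\|_2\to\|(f-P)(N)\|_2$. The Cauchy–Schwarz inequality then extends (7) to $f$.

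Next, $\sum_{t'\le T}\mathbb E(\xi_t\xi_{t'}')-\Omega$ decays geometrically in the distance from $t$ to $\{1,T\}$. Hence $\mathbb E(N_TV)=T^{-1/2}\sum_t\lambda_t'\Omega k+o(|\lambda|)$. It follows that the linear functional

$$\mathcal R(\lambda_0,\lambda)=\lambda_0\mathbb Ef(N)+\sum_t\lambda_t'\tau_T-\mathbb E[f(N_T)(\lambda_0+\widetilde V)]$$

is $o(|\lambda_0|+|\lambda|)$.

The spectral condition gives $\|\lambda_0+V\|_2\ge c(|\lambda_0|+|\lambda|)$. The fourth moment bound and the inequality $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$ give the same lower bound in $L_1$, with a smaller constant. For large $T$ it also holds for $\|\lambda_0+\widetilde V\|_1$.

Thus $\lambda_0+\widetilde V\mapsto\mathcal R(\lambda_0,\lambda)$ is a well-defined functional of norm $o(1)$ on a subspace of $L_1(w_1,\dots,w_T)$. By the Hahn–Banach theorem it is represented by a function $\Delta_T$ with $\|\Delta_T\|_\infty=o(1)$. Take $q_T=f(N_T)+\Delta_T$. ∎

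### A.4 Proof of Theorem 3

**Step 1: The limit set.** In case (a), let $\xi_t^\flat=\xi_t$. In the linear model, with $\Psi=\mathbb E(z_tx_t')$,

$$\xi_t=(e_t,\ z_te_t,\ 0,\ -z_t),\qquad\gamma=(-v,\ 0,\ -\nu,\ -\Psi h).$$

In case (b), obtain $\xi_t^\flat$ by deleting the zero coordinate. In case (c), also delete $e_t$, which equals $\iota_1'z_{t+1}-\theta_0'z_t$ with $\iota_1$ the first unit vector. Let $\gamma^\flat$ and $\Omega^\flat$ be the corresponding parts of $\gamma$ and $\Omega$.

By A5, $\Omega^\flat$ is nonsingular. The normalized sums of the deleted coordinates are linear functions of those retained, up to $o(1)$ in $L_2$. Therefore $\mathcal C$ is given by

$$\gamma^{\flat\prime}(\Omega^\flat)^{-1}\gamma^\flat\le v,$$

together with $\nu=0$ in cases (b) and (c), and $v=(\theta_0-\iota_1)'\Psi h$ in case (c).

In case (c) we have $\theta_0\ne\iota_1$. Otherwise $\mathbb E(y_{t-1}e_t)=0$ and stationarity would give $e_t=y_t-y_{t-1}=0$, contradicting A5.

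By A4, $\gamma$ is a one-to-one linear function of $(h,\nu,v)$. So in every case $\mathcal C$ is the part of a subspace where a positive definite quadratic form is at most a nonzero linear form. That subspace projects onto all of $\mathbb R^d$. This proves the claims about $\mathcal E$. By homogeneity, for $\kappa>0$,

$$\kappa\mathcal C=\{(h,\nu,v):v\ge0,\ \gamma\gamma'\preceq\kappa v\Omega\}.$$

**Step 2: Localization.** Let $(\theta,\alpha)$ satisfy (4). Write $\delta=\theta-\theta_0$ and $\tilde g=T^{-1}\sum_tg(w_t;\cdot)-G$. I show that, uniformly over such pairs,

$$|\delta|+\|\alpha\|_4=O(T^{-1/2}).\tag{8}$$

In the linear model, $\alpha=\mathbb E[\bar u(\theta)\mid\alpha]$ and $\Psi\delta=-\mathbb E(\alpha\bar z)$. By (6), $\|\alpha\|_4\le C(1+|\delta|)T^{-1/2}$ and $|\delta|\le C\|\alpha\|_4T^{-1/2}$. These give (8).

Otherwise, let $H_T$ be the supremum over the box of the norms of $\tilde g$ and its first two derivatives. The Sobolev inequality on a box bounds the supremum of a function by the $L_p$ norms of the function and its gradient when $p>d+1$. With (6), it gives $\|H_T\|_4=O(T^{-1/2})$. By A4 and compactness, $|G(\theta,a)|\ge c(|\delta|+|a|)$. By (4), $|G(\theta,\alpha)|\le\mathbb E(H_T\mid\alpha)$. Again (8) follows.

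**Step 3: Outer inclusion.** Since $\theta$ is nonrandom, $\mathbb E\tilde g(\theta,0)=0$. Taylor's theorem and (8) give

$$0=\mathbb E[(G+\tilde g)(\theta,\alpha)]=\mathbb EG(\theta,\alpha)+\mathbb E[\alpha\,\partial_a\tilde g(\theta_0,0)]+O(T^{-3/2}),$$

$$0=\mathbb E[\alpha(G+\tilde g)(\theta,\alpha)]=\mathbb E[\alpha G(\theta,\alpha)]+\mathbb E[\alpha\,\tilde g(\theta_0,0)]+O(T^{-3/2}).$$

Both remainders are bounded by $C\,\mathbb E[|\alpha|(|\alpha|+|\delta|)H_T]$. In the linear model $\tilde g$ is affine, and $H_T$ may be replaced by the norm of its gradient.

The first equation gives $G_\theta\delta+G_a\mathbb E\alpha=O(1/T)$. So $h_T=T\delta$, $\nu_T=T\mathbb E\alpha$ and $v_T=T\mathbb E\alpha^2$ are bounded. Put $A=\sqrt T\alpha$ and $S_T=T^{-1/2}\sum_t\xi_t$. Expanding $G$ to second order in both equations yields

$$\mathbb E(AS_T)=-\gamma(h_T,\nu_T,v_T)+o(1).$$

Fix a vector $\lambda$. The variable $\lambda'S_T$ converges to $N(0,\lambda'\Omega\lambda)$ with its second moment. On an extended space it is therefore within $o(1)$ in $L_2$ of a variable with that law. Lemma 1 gives

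$$|\lambda'\gamma(h_T,\nu_T,v_T)|^2\le K(\pi)v_T\lambda'\Omega\lambda+o(1).$$

Every limit point of $(h_T,\nu_T,v_T)$ thus lies in $K(\pi)\mathcal C$. Consequently, the largest distance from a point of $T\{\Theta_T(\pi)-\theta_0\}$ to $K(\pi)\mathcal E$ tends to zero.

**Step 4: Values of the effect.** Fix $0<\kappa<K(\pi)$ and $(h,\nu,v)\in\kappa\mathcal C$. I show that $\theta_T=\theta_0+h/T$ belongs to $\Theta_T(\pi)$ for large $T$. Applying this to finite nets of $\kappa\mathcal E$ and letting $\kappa\uparrow K(\pi)$ will complete the proof.

If $v=0$, then $h=0$ and $\alpha=0$ works. Otherwise let $\sigma^2=\gamma^{\flat\prime}(\Omega^\flat)^{-1}\gamma^\flat\in(0,\kappa v]$. Partition the line into intervals $I_0,\dots,I_J$, with $p_j=\Pr(N\in I_j)>0$, so that

$$p_0\ge1-\pi,\qquad\sum_j\frac{\{\mathbb E(N1\{N\in I_j\})\}^2}{p_j}>\kappa.$$

For $\pi<1$, take $I_0=[-c_\pi,c_\pi]$ and divide the tails finely, so that the sum approaches $K(\pi)$. For $\pi=1$, divide the whole line finely.

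Let $f_j=\chi1_{I_j}+(1-\chi)p_j$ and $m_j=\mathbb E[Nf_j(N)]$. Choose $\chi\in(0,1)$ so that $\sum_jm_j^2/p_j=\sigma^2/v$. The $f_j$ sum to one, are bounded away from zero, and satisfy $\mathbb Ef_j(N)=p_j$.

Put $v_T=v$ in cases (a) and (b), and $v_T=(\theta_T-\iota_1)'\Psi h$ in case (c). In each case $v_T\to v$. Define

$$A_j=\frac{\sqrt{vv_T}\,m_j}{\sigma p_j},\qquad a_j=\frac{A_j}{\sqrt T}+\frac\nu T.$$

The $a_j$ are distinct, $\sum_jp_jA_j=0$, and $\sum_jp_jA_j^2=v_T$. Let

$$\Gamma_T=\sum_jp_jG(\theta_T,a_j),\qquad\tau_j=-\sqrt T\,p_jA_j\Gamma_T/v_T.$$

By Taylor's theorem, $T\Gamma_T$ converges to the second block of $\gamma$. Also, exactly,

$$\sum_{j\ge1}(a_j-a_0)\tau_j=-\Gamma_T.\tag{9}$$

**Step 5: Probabilities of these values.** Write $g_{jt}=g(w_t;\theta_T,a_j)$ and, for $j\ge1$, $D_{jt}=(g_{jt}-g_{0t})/(a_j-a_0)$. For each $j\ge1$ I seek a random variable $q_j$ such that, for all $t\le T$,

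$$\mathbb Eq_j=p_j,\qquad\operatorname{Cov}(q_j,g_{jt})=-p_jG(\theta_T,a_j),\qquad\operatorname{Cov}(q_j,D_{jt})=\tau_j.\tag{10}$$

After centering, $(g_{jt},D_{jt})$ converges to $\xi_t$ in $L_4$. The two covariance targets in (10), stacked and multiplied by $\sqrt T$, converge to $-m_j\gamma/\sigma$. Apply Lemma 2 to the retained coordinates, with $f=f_j$ and $k=-(\Omega^\flat)^{-1}\gamma^\flat/\sigma$. It provides $q_j$ that satisfies the retained equations of (10), with $\|q_j-f_j(N_T)\|_\infty\to0$. In case (c), apply the lemma to $T+1$ periods; the extra period is part of the extension of the probability space.

The deleted equations hold automatically. In the linear model $\nu=0$, so $\Gamma_T=(0,-\Psi h/T)$. The first coordinate of $\tau_j$ is then zero, and that of $D_{jt}$ is constant. In case (c), the retained equations give $\operatorname{Cov}(q_j,z_t)=-p_ja_j\Psi h/v_T$ for $t\le T+1$. Since $u_t(\theta_T)=\iota_1'z_{t+1}-\theta_T'z_t$, the definition of $v_T$ gives $\operatorname{Cov}(q_j,u_t(\theta_T))=p_ja_j$. This is the remaining equation.

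Set $q_0=1-\sum_{j\ge1}q_j$. For large $T$ all the $q_j$ are positive, because the $f_j$ are bounded away from zero. Given the data, let $\alpha=a_j$ with probability $q_j$. Then $\Pr(\alpha=a_0)=p_0\ge1-\pi$.

By (10), $\mathbb E(q_jg_{jt})=0$ for $j\ge1$. For $j=0$, substitute $g_{0t}=g_{jt}-(a_j-a_0)D_{jt}$ and use (9):

$$\mathbb E(q_0g_{0t})=G(\theta_T,a_0)+\sum_{j\ge1}(a_j-a_0)\mathbb E(q_jD_{jt})=\Gamma_T+\sum_{j\ge1}(a_j-a_0)\tau_j=0.$$

So (4) holds exactly at $\theta_T$. ∎

### A.5 Proofs of Theorem 4 and Corollary 3

The oracle satisfies

$$\Big(\widehat W+\frac1n\sum_{i\notin\mathcal S}\bar x_i\bar x_i'\Big)(\beta^*-\beta)=\frac1{nT}\sum_{i,t}(x_{it}-m_i)\varepsilon_{it}-\frac1n\sum_{i\in\mathcal S}(\bar x_i-m_i)\bar\varepsilon_i.\tag{11}$$

By A6, A7 and independence, the right side has mean of norm at most $Cs/(nT)$ and total variance at most $C/(nT)$. The matrix $\widehat W$ is an average of $n$ independent bounded matrices. By A8 and Chebyshev's inequality, the event

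$$\mathcal G=\{\widehat W\succeq I/(2M),\ |\beta^*-\beta|\le CT^{-1/2}\}$$

has probability at least $1-C/n$.

Let $\Pi_\lambda$ be the projection on the ball of radius $\lambda$ about the origin, and let $u_{it}(b)=y_{it}-x_{it}'b$. Minimizing (5) over the $a_i$ leaves the within sum of squares plus a convex Huber loss for each $\bar u_i(b)$. The gradient of this profiled objective is $-2\psi(b)$, where

$$\psi(b)=\frac1{nT}\sum_{i,t}(x_{it}-\bar x_i)u_{it}(b)+\frac1n\sum_i\Pi_\lambda\big(\bar x_i\bar u_i(b)\big).$$

On $\mathcal G$, strong convexity gives $|\widehat\beta(\pi)-\beta^*|\le2M|\psi(\beta^*)|$.

On $\mathcal G$ and for $i\notin\mathcal S$, we have $|\bar x_i\bar u_i(\beta^*)|\le Z_i$, where $Z_i=|\bar x_i|(|\bar\varepsilon_i|+CT^{-1/2})$. Subtracting the oracle's normal equation from $\psi(\beta^*)$ gives

$$|\psi(\beta^*)|\le\frac sn\lambda+\frac1n\sum_{i\notin\mathcal S}(Z_i-\lambda)_+.\tag{12}$$

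Outside $\mathcal S$ we have $|\bar x_i|\le M$, so $\max(Z_i,Z_i^2)\le C(|\bar x_i|^2+\bar\varepsilon_i^2+1/T)$. By A7,

$$\mathbb E\exp\{cT\max(Z_i,Z_i^2)\}\le C.$$

For $C_1\ge1$, $T\max(\lambda,\lambda^2)\ge C_1L$. Choosing $C_1$ large enough therefore gives

$$\mathbb E(Z_i-\lambda)_+^2\le\{\mathbb EZ_i^4\,\Pr(Z_i>\lambda)\}^{1/2}\le C\pi^3/T^2.$$

The $Z_i$ are independent. By Chebyshev's inequality, the last term of (12) is at most $C\pi/T$ outside an event of probability $C\pi/n$. Since $s/n\le\pi$ and $\ell(\pi)\ge1/T$, the first claim of Theorem 4 follows. The second follows from the first, (11), and Chebyshev's inequality.

For Corollary 3, let $j^*$ be the largest $j$ with $2^{-j}\ge s/n$. The failure probabilities $C2^{-j}/n$ sum to at most $2C/n$. So with probability at least $1-C/n$, we have $|\widehat\beta_j-\beta^*|\le C_2r(2^{-j})$ for all $j\le j^*$.

On that event $j^*$ passes the test in step 2, so the selected index is at least $j^*$. The reported estimator is then within $2C_2r(2^{-j^*})$ of $\widehat\beta_{j^*}$, and hence within $3C_2r(2^{-j^*})\le6C_2r(s/n)$ of $\beta^*$. ∎

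### A.6 Proof of Theorem 5

Take $d=1$ and $\pi=s/n$. Under a law $P$, let the $x_t$ be fair signs and the $e_t$ standard normal, all independent. Let $y_t=\delta x_t+e_t$. This is a structure with slope $\delta$ and no effects. For a suitable $\delta$ of order $r(\pi)$, I write $P$ as a mixture of three laws, each of which has slope zero.

**The mixture.** Let $U=\sqrt T\bar e$. Let $Z=\sum_t(x_t-\bar x)e_t/\sqrt{T(1-\bar x^2)}$ if $|\bar x|<1$, and $Z=0$ otherwise. Given $x$, the variables $U$ and $Z$ are independent, $U$ is standard normal, and $Z$ is standard normal if $|\bar x|<1$. Also,

$$T^{-1}\sum_tx_te_t=\bar x\bar e+Z\sqrt{(1-\bar x^2)/T}.\tag{13}$$

Put $m_0=\frac14\sqrt{\min(L,T)/T}$. Let $Q$ be the law of $T$ independent signs with mean $m_0$, and let $Q'$ be $Q$ conditioned on $\{|\bar x-m_0|\le16/\sqrt T\}$. That event has $Q$-probability at least $255/256$. On it,

$$\frac{dQ}{dP}=\prod_t(1+m_0x_t)\le\exp(Tm_0\bar x)\le\exp(L/16+4\sqrt L)\le\exp(64+L/8).$$

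Let $m=\mathbb E_{Q'}\bar x$ and $\kappa=\mathbb E_{Q'}\sqrt{1-\bar x^2}$. Since $\operatorname{Var}_Q(\bar x)\le1/T$,

$$|m-m_0|\le\frac{256}{255}\cdot\frac1{16\sqrt T}\le\frac{m_0}2,$$

$$\kappa\ge\mathbb E_{Q'}(1-\bar x^2)\ge(1-m_0^2)(1-1/T)-\frac1{256}>\frac13.$$

The interval $I=[\sqrt L/2,\sqrt L/2+1]$ satisfies $\Pr(N\in I)\ge c\exp(-L/4)$. For $|\vartheta|\le1$, define a law $P_+$ of $(x,e)$ by

$$\frac{dP_+}{dP}=\frac{dQ'}{dP}(x)\,\frac{1\{U\in I\}}{\Pr(N\in I)}\,(1+\vartheta\operatorname{sgn}Z).$$

This density is at most $C\exp(3L/8)\le C/\pi$. Let $P_-$ be the image of $P_+$ under $(x,e)\mapsto(-x,-e)$. Put $p=c_0\pi$, with $c_0\le1/6$ an absolute constant small enough that $p\,dP_+/dP\le1/4$. Then

$$P=pP_++pP_-+(1-2p)P_0,$$

where $P_0$ is a probability law with $1/2\le dP_0/dP\le2$. All three laws are exchangeable over periods, and $P_0$ is invariant under the change of sign.

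**The moment conditions.** Let $b=\mathbb E_+\bar e$, which is of order $\sqrt{L/T}$. The numbers $m$, $\kappa$ and $b$ do not depend on $\vartheta$. Set

$$\delta=\frac{2pmb}{1-2pm^2},\qquad a=b+\delta m,\qquad\vartheta=-\frac{\delta(1-m^2)\sqrt T}{\kappa\,\mathbb E|N|}.$$

Then $\delta=2pam$, and $\delta$ lies between two absolute constant multiples of $c_0r(\pi)$. In particular $\delta\sqrt T\le Cc_0\pi\sqrt L\le Cc_0$, so $|\vartheta|\le1$ for small $c_0$.

Under $P_+$, $x$ and $U$ are independent. By exchangeability and (13),

$$\mathbb E_+y_t=a,\qquad\mathbb E_+(x_ty_t)=\delta+mb-\delta(1-m^2)=am.$$

Because $x_t$ is binary, this means $\mathbb E_+(y_t-a\mid x_t)=0$. Likewise $\mathbb E_-(y_t+a\mid x_t)=0$.

Under $P_0$, $x_t$ and $y_t$ have mean zero by symmetry, and $(1-2p)\mathbb E_0(x_ty_t)=\delta-2pam=0$. So $\mathbb E_0(y_t\mid x_t)=0$. The three laws therefore satisfy the model with slope zero and effects $a$, $-a$ and $0$.

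**The remaining assumptions.** Under $P_+$, both $\bar x-m$ and $\bar\varepsilon=\bar e-b+\delta(\bar x-m)$ are bounded by $C/\sqrt T$. Moreover,

$$T^{-1}\sum_t(x_t-m)\varepsilon_t=\delta(1-\bar x^2)+Z\sqrt{(1-\bar x^2)/T}+(\bar x-m)\bar\varepsilon,$$

which has second moment at most $C/T$. So A7 holds under $P_\pm$ when $M$ is large. It holds under $P_0$ because $dP_0/dP\le2$ and $\delta\le C/\sqrt T$. Each of the three laws has $\mathbb E(1-\bar x^2)\ge1/4$, which gives A8.

For $d>1$, append independent fair signs as regressors with zero coefficients. The assumptions continue to hold, since $\mathbb E\varepsilon_t^2\le C$ under each law. Under $P_\pm$ this last bound holds because, given $x$, the vector $(e_t-\bar e)_t$ has density at most two relative to its law under $P$.

**The bound.** Draw the type of each of the $n$ units independently, with probabilities $p$, $p$ and $1-2p$. The sample then has law $P^n$ exactly. By Markov's inequality, more than $s$ units have type $\pm$ with probability at most $2c_0$. Every other assignment of types gives a member of $\mathcal P(n,T,s)$ with slope zero.

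The law $P^n$ is itself a member with slope $\delta$, and

$$P^n(|\widetilde\beta-\delta|\ge\delta/2)+P^n(|\widetilde\beta|\ge\delta/2)\ge1.$$

Hence the supremum over the class of $\Pr(|\widetilde\beta-\beta|\ge\delta/2)$ is at least $(1-2c_0)/2\ge1/3$.

Finally, compare the slopes $0$ and $1/(2\sqrt{nT})$ in the design $P$ with no effects. The Kullback–Leibler divergence between the two sample laws is $1/8$, so by Pinsker's inequality their total variation distance is at most $1/4$. Under one of them, the error is at least $1/(4\sqrt{nT})$ with probability at least $3/8$. The larger of the two lower bounds gives the theorem. ∎
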